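# Sharp Convergence Thresholds for ML-VAMP in Convex Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas for generalization error are often derived by following a message passing algorithm to its limit. Emami et al. (2020) do this for generalized linear models with multi-layer vector approximate message passing (ML-VAMP). They assume that the algorithm converges and leave open when it does. We show that strong convexity is not enough, and we determine how much variation in curvature the algorithm tolerates. Suppose there are $N$ samples, $p$ correlated Gaussian features with $p/N\to\beta\le1/3$, and a weak regularizer. Then ML-VAMP converges for every loss whose second derivative varies by a factor less than $2(1-\beta)/(1-2\beta)$. For any larger factor, there is a smooth, strongly convex loss on which it almost surely fails. The test error of the iterates can then follow any periodic sequence obeying a growth bound, while the empirical risk minimizer has nearly zero test error. For arbitrary data matrices we obtain three further sharp thresholds, $2$, $2\sqrt2-1$ and $3+2\sqrt2$. All results concern the algorithm with its adaptive precisions.

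## 1. Introduction

One way to understand an estimator is to analyze an algorithm that computes it. In high dimensions, this approach is attractive because each iteration of message passing has an exact asymptotic description. That description applies to the estimator only if the iterates converge.

We study this issue for generalized linear models (GLMs) fitted by

$$w^*=\arg\min_w\ \sum_{i=1}^N f_{\rm out}\big(y_i,(Xw)_i\big)+\sum_{j=1}^p f_{\rm in}(w_j).\tag{1}$$

Emami et al. (2020) analyze (1), with correlated features and train-test mismatch, through a three-layer ML-VAMP algorithm. Their main theorem rests on their Assumption 2, which states that the algorithm converges. They identify conditions for convergence as an open question. The natural improvement would be to remove this assumption for smooth, strongly convex problems. We find how far that improvement can go.

**Summary of Contributions.** The deciding quantity is the *curvature ratio* $\kappa=\sup f''/\inf f''$. In each row below, we prove convergence for all problems below the threshold and construct a failure at every ratio above it.

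| Data | Regularizer | Threshold for $\kappa$ | Theorem |
|---|---|---|---|
| Correlated Gaussian, $\beta\le1/3$ | weak | $2(1-\beta)/(1-2\beta)$ | 1 |
| Isotropic Gaussian, $\beta\le1/6$ | ridge, worst case over strength | $2(1-\beta)/(1-2\beta)$ | 1, 2 |
| Arbitrary | ridge, worst case over strength | $2$ | 1, 3 |
| Arbitrary | ratio also at most $\kappa$ | $2\sqrt2-1$ | 3 |
| Full rank, $N=2p$ | weak ridge | $3+2\sqrt2$ | 4 |

The Gaussian threshold falls from $4$ to $2$ as $N/p$ grows from $3$ to infinity, so more data makes the algorithm less tolerant. In contrast, for isotropic features, a ridge penalty and $\beta>9$, it converges at every ratio.

**Prior Work.** VAMP is due to Rangan et al. (2019a), and the multi-layer version is developed in Pandit et al. (2020). Fletcher et al. (2016) treat its two parts separately: the vector updates with frozen precisions, and the precision updates started at the minimizer. Gerbelot et al. (2020) analyze a version with frozen precisions for linear regression. The closest positive result is that of Gerbelot et al. (2023), who prove convergence of two-layer ML-VAMP for sufficiently strongly convex GLMs.

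On the negative side, Caltagirone et al. (2014) and Rangan et al. (2019b) study instabilities of AMP caused by the design matrix. Takahashi and Kabashima (2020) derive a local instability condition for VAMP, and Akrout (2026) designs damping from a loop-gain analysis. Nilsson et al. (2025) find the exact parameter region in which Douglas–Rachford splitting with fixed, unequal step sizes solves all convex problems. We know of no earlier convergence threshold with a matching counterexample for VAMP with adaptive precisions.

**Techniques.** Dehaene and Barthelmé (2018) showed that expectation propagation approaches Newton's method with abundant data, and they illustrated the resulting cycles. Our main example builds on that connection. It embeds a scalar Newton-like recursion in ML-VAMP at fixed $\beta$, and shows that the embedding survives noise for infinitely many iterations. Constructing a convex function on which an optimizer cycles is a familiar device (Lessard et al., 2016). Our positive results use error variables whose recursion remains exact as the precisions change. No proof uses state evolution.

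## 2. System Model

For a vector of any length, we write $\|v\|^2=N^{-1}\sum_i v_i^2$, and $\langle v\rangle$ is the average of its entries. Matrix norms are operator norms.

**Large System Limit:** We use the model of Emami et al. (2020), in which $N\to\infty$ and $p/N\to\beta\in(0,\infty)$.

**Training data:** The data are

$$X=U\,{\rm diag}(s_{\rm tr})V_0,\qquad y_i=\phi_{\rm out}\big((Xw^0)_i,d_i\big).$$

Here $U$ has i.i.d. $\mathcal N(0,1/p)$ entries, $V_0$ is an independent Haar orthogonal matrix, and $\phi_{\rm out}$ is Lipschitz. We assume that the entries of $s_{\rm tr}$ lie in a fixed compact subinterval of $(0,\infty)$. The features are *isotropic* if these entries are equal.

**Test data:** The test covariance is $\Sigma_{\rm ts}=p^{-1}V_0^{\sf T}{\rm diag}(s_{\rm ts}^2)V_0$, with $s_{\rm ts}$ bounded. The vectors $w^0,d,s_{\rm tr},s_{\rm ts}$ are independent of $(U,V_0)$. Their empirical distributions converge almost surely in Wasserstein-2 distance to the laws of $W^0,D,S_{\rm tr},S_{\rm ts}$. We assume $\tau:=\mathbb ES_{\rm ts}^2\,\mathbb E(W^0)^2>0$.

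**Generalization error:** Our counterexample uses the linear link $\phi_{\rm out}(z,d)=z+d$. The mean squared test error of $w$ is then

$$\mathcal E(w)=(w-w^0)^{\sf T}\Sigma_{\rm ts}(w-w^0)+\mathbb ED^2.\tag{2}$$

## 3. The ML-VAMP Learning Algorithm

We state Algorithm 1 of Emami et al. with its orthogonal factors absorbed into $A_1={\rm diag}(s_{\rm tr})V_0$ and $A_2=U$. There are three variables: $z_0=w$, $z_1=A_1z_0$ and $z_2=A_2z_1$. Each carries a forward message $(r_\ell^+,\gamma_\ell^+)$ and a backward message $(r_\ell^-,\gamma_\ell^-)$. The scalars $\gamma_\ell^\pm$ are the *precisions*.

Every step computes an estimate $\hat x$ of one variable from an incoming message $(r,\gamma)$ on that variable. It then sets the opposite message to

$$r^{\rm out}=\frac{\hat x-\alpha r}{1-\alpha},\qquad \gamma^{\rm out}=\frac{1-\alpha}{\alpha}\gamma,\qquad \alpha=\langle\partial\hat x_i/\partial r_i\rangle.\tag{3}$$

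The linear layers use the following least-squares estimate, evaluated at the latest messages:

$$L_\ell=(\gamma_{\ell-1}^+I+\gamma_\ell^-A_\ell^{\sf T}A_\ell)^{-1}(\gamma_{\ell-1}^+r_{\ell-1}^++\gamma_\ell^-A_\ell^{\sf T}r_\ell^-).$$

**Algorithm 1.** Start from $r_{0\ell}^-=0$ and fixed $\gamma_{0\ell}^->0$. For $k=0,1,\dots$, perform these steps, applying (3) after each estimate.

1. Compute $\hat w_k={\rm prox}_{f_{\rm in}/\gamma_{k0}^-}(r_{k0}^-)$, giving $(r_{k0}^+,\gamma_{k0}^+)$.
2. For $\ell=1,2$, estimate $z_\ell$ by $A_\ell L_\ell$, giving $(r_{k\ell}^+,\gamma_{k\ell}^+)$.
3. Compute $\hat p_k={\rm prox}_{f_{\rm out}(y,\cdot)/\gamma_{k2}^+}(r_{k2}^+)$, giving $(r_{k+1,2}^-,\gamma_{k+1,2}^-)$.
4. For $\ell=2,1$, estimate $z_{\ell-1}$ by $L_\ell$, giving $(r_{k+1,\ell-1}^-,\gamma_{k+1,\ell-1}^-)$.

The proximal maps act componentwise: $\hat x={\rm prox}_{f/\gamma}(r)$ solves $f'(\hat x)+\gamma(\hat x-r)=0$.

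The *single-matrix form* takes $A_1=I$ and $A_2=X$, and applies to any $X\ne0$. For isotropic features the two forms are equivalent, because layer 1 then only rotates and rescales its messages.

## 4. Main Results

Primes on the loss denote derivatives in its second argument.

**Assumption 1.** The loss and the regularizer are twice differentiable, and each satisfies $\mu\le f''\le\kappa\mu$ for its own constants $\mu>0$ and $\kappa<\infty$. Their second derivatives are Lipschitz, uniformly in $y$, and $|f_{\rm out}'(y,0)|\le C(1+|y|)$.

This assumption is in force throughout. We denote the two ratios by $\kappa_{\rm out}$ and $\kappa_{\rm in}$. We write $\mathcal L_\kappa$ for the losses with $1\le f_{\rm out}''\le\kappa$.

**Definition 1.** Algorithm 1 *converges* if $\hat w_k\to w^*$ and every estimate, message and precision is within $Cq^k$ of its limit, for some $q<1$. In the large system limit, we require this almost surely for all large $N$, with $C$ and $q$ independent of $N$.

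This is a quantitative form of Assumption 2 of Emami et al. For $\beta<1/2$, define

$$\kappa^*(\beta)=\frac{2(1-\beta)}{1-2\beta},\qquad \rho=\frac{(1-\beta)(\kappa-1)}{1-\beta+\beta\kappa}.$$

Note that $\rho<1$ exactly when $\kappa<\kappa^*(\beta)$.

**Theorem 1.** Consider the model of Section 2, with any fixed initial precisions.

(a) Let $\beta\le1/3$ and $\kappa<\kappa^*(\beta)$. There is $\lambda_0>0$ such that Algorithm 1 converges for every link, every loss in $\mathcal L_\kappa$, and every regularizer with $f_{\rm in}''\le\lambda_0$.

(b) Let $\beta<1/2$ and $\kappa>\kappa^*(\beta)$. Let $\varepsilon>0$, and let $(E_k)$ be any periodic sequence of positive numbers with $E_{k+1}<\rho^2E_k$. There are a $C^\infty$ loss in $\mathcal L_\kappa$ and constants $\eta,c,k_0>0$ with the following property. Take the linear link, any noise with $\mathbb ED^2\le\eta^2$, and $f_{\rm in}(w)=\lambda w^2/2$ with $0<\lambda\le\eta$. Then, almost surely, for all large $N$ and all $k>k_0$,

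$$\mathcal E(w^*)\le\varepsilon,\qquad |\mathcal E(\hat w_k)-E_k|\le\varepsilon,\qquad \|\hat w_{k+1}-\hat w_k\|\ge c.$$

This problem satisfies the continuity conditions in Assumption 1 of Emami et al.

Part (b) shows that their convergence assumption does not follow from their other hypotheses, even with strong convexity. Taking $(E_k)$ constant also shows that a flat error curve is no evidence of convergence. The error of the iterates can settle, to any accuracy, at any positive level, while that of $w^*$ is nearly zero.

For isotropic features, we can drop the restriction to weak regularization.

**Theorem 2.** Suppose the features are isotropic and $f_{\rm in}(w)=\lambda w^2/2$, with any $\lambda>0$. Algorithm 1 converges in each of these cases:

(a) $\beta\le1/6$ and $\kappa_{\rm out}<\kappa^*(\beta)$;

(b) $\beta>9$, with $\kappa_{\rm out}$ arbitrary.

The remaining results are deterministic and concern the single-matrix form.

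**Theorem 3.** (a) Suppose $\kappa_{\rm in},\kappa_{\rm out}<2$ and

$$\Big(\frac{\kappa_{\rm in}-1}{3-\kappa_{\rm in}}\Big)^2+\Big(\frac{\kappa_{\rm out}-1}{3-\kappa_{\rm out}}\Big)^2<1.\tag{4}$$

Then the algorithm converges for every $X\ne0$, every $y$ and all initial precisions.

(b) For every $\kappa>2\sqrt2-1$, there is a problem with $\kappa_{\rm in},\kappa_{\rm out}\le\kappa$ on which the algorithm, with suitable initial precisions, has a cycle of period two.

For equal ratios, (4) reads $\kappa<2\sqrt2-1$, which is sharp by part (b). For a ridge penalty it reads $\kappa_{\rm out}<2$, which is sharp by Theorem 1(b) with isotropic features and small $\beta$.

**Theorem 4.** Let $N=2p$ and $f_{\rm in}(w)=\lambda w^2/2$.

(a) Let $\kappa<3+2\sqrt2$. For any $X$ of rank $p$ and any initial precisions, there is $\lambda_0>0$ such that the algorithm converges for all losses in $\mathcal L_\kappa$ and all $\lambda\le\lambda_0$.

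(b) Let $\kappa>3+2\sqrt2$. For every sufficiently small $\lambda$, there is a problem with $X=(1,1)^{\sf T}$ and loss in $\mathcal L_\kappa$ on which the algorithm, with suitable initial precisions, has a cycle of period four. On the same problem it converges if the scalars $\alpha,\gamma$ are frozen at mutually consistent values.

Thus adapting the precisions can itself cause the failure.

**Remarks on Assumptions.** The losses in our counterexamples are constructed for the purpose and depend on the initial precision. We make no claim that a standard loss fails. The counterexamples also do not obstruct other ways of analyzing $w^*$, such as Gaussian comparison (Thrampoulidis et al., 2018).

We do not treat equality at the thresholds. For Gaussian data with $1/3<\beta<1/2$, we show failure above $\kappa^*(\beta)$ but do not show that this value is exact. For $1/2\le\beta\le9$, we leave open whether the threshold is finite.

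## 5. An Example

The mechanism of Theorem 1(b) can be checked by hand in the noiseless, unregularized limit. Let $y=Xw^0$, $\beta=p/N$ and $b=(1-\beta)/\beta$. In this limit, the linear layers return any multiple of $y$ unchanged and multiply its precision by $b$ (Lemma 3).

Consider a loss of the form $y^2G(z/y-1)$. If $r_{k2}^-=(1+n_k)y$ and $\gamma_{k2}^-=h_k$, then $\hat p_k=(1+x_k)y$, and

$$G'(x_k)+bh_k(x_k-n_k)=0,\qquad h_{k+1}=G''(x_k),\qquad n_{k+1}=x_k-\frac{G'(x_k)}{h_{k+1}}.\tag{5}$$

Each iteration is therefore a proximal step followed by a Newton step.

Now take $N=4p$, $h_0=1$ and

$$f_{\rm out}(y,z)=\tfrac32(z-y)^2+\frac{y^2}{\pi^2}\sin^2\frac{\pi z}{y}.$$

Here $G''(x)=3+2\cos2\pi x\in[1,5]$, with $G'(\pm\frac12)=\pm\frac32$ and $G''(\pm\frac12)=1$. Starting from $n_0=-1$, recursion (5) gives $x_0=-\frac12$, $n_1=1$, $x_1=\frac12$ and $n_2=-1$. The estimate alternates between $0$ and $2w^0$. Its test error always equals that of the zero predictor, although the minimizer is exactly $w^0$.

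Theorem 1 lowers the ratio $5$ in this example to any number above $3$ and allows noise and regularization. It also shows that no ratio below $3$ will do.

## 6. Conclusions

The convergence assumption behind the ML-VAMP analysis of GLMs can be proved up to an explicit curvature ratio, and convexity cannot replace it beyond that ratio. For weakly regularized Gaussian problems with at least three samples per feature, the boundary is $2(1-\beta)/(1-2\beta)$. Beyond it, the test error of the iterates need have no relation to that of the estimator. The exact boundary at intermediate sampling ratios remains open.

## Appendix A. Random Matrix Facts

The following statements hold almost surely. The last two hold for all large $N$, with a constant $K$ independent of $\varsigma$ and $\varphi$.

**(R1)** Let $\beta\ne1$ and $t=\min(\beta,1/\beta)^{1/2}$. Let $\sigma$ list the nonzero singular values of $U$. The Marchenko–Pastur and Bai–Yin theorems (Bai and Silverstein, 2010) give $\langle\sigma^2\rangle\to\max(1,1/\beta)$ and

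$$\frac{\sigma_{\max}^2}{\langle\sigma^2\rangle}\to(1+t)^2,\qquad \frac{\sigma_{\min}^2}{\langle\sigma^2\rangle}\to(1-t)^2,\qquad \langle\sigma^2\rangle\langle\sigma^{-2}\rangle\to\frac1{1-t^2}.$$

**(R2)** For the linear link and fixed $\varsigma>0$, at most $K\varsigma N$ indices have $|y_i|\le\varsigma$.

Indeed, given everything except $U$, the $y_i$ are independent Gaussians with variance bounded below. Apply Hoeffding's inequality and the Borel–Cantelli lemma.

**(R3)** Let $\beta<1/2$ and $\beta_N=p/N$. Let $\Pi$ project onto the range of $X$, and set $T=(\Pi-\beta_NI)/(1-\beta_N)$. Then $\|T\|\le1$ and $TX=X$. For fixed $\varphi\in(0,1/4)$, every principal submatrix of $T$ of size at most $2\varphi N$ has norm at most $\nu(\varphi):=K\sqrt{\varphi\log(1/\varphi)}$.

The last claim is the usual restricted isometry argument (Baraniuk et al., 2008). Since $\Pi$ is a uniformly random projection, concentration on the sphere (Vershynin, 2018) gives $\mathbb P(|v^{\sf T}\Pi v-\beta_N|>u)\le2e^{-cNu^2}$ whenever $v^{\sf T}v=1$. Take a union bound over supports $J$ and over $1/4$-nets of size $9^{|J|}$ on their unit spheres.

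## Appendix B. The Error Recursion

A *reference* is a family of vectors $(z_\ell^*,g_\ell)_{\ell=0}^2$ satisfying

$$z_\ell^*=A_\ell z_{\ell-1}^*,\qquad g_{\ell-1}=A_\ell^{\sf T}g_\ell,\qquad g_0=-f_{\rm in}'(z_0^*).$$

The *optimal reference* has $z_0^*=w^*$ and $g_2=f_{\rm out}'(y,z_2^*)$. We use it everywhere except in Appendix E. Define the errors

$$e_\ell^\pm=\gamma_\ell^\pm(r_\ell^\pm-z_\ell^*)\mp g_\ell.$$

For a vector $c$ with entries in $[0,\infty]$, let

$$M_c(\gamma)=\frac{\langle c/(c+\gamma)\rangle}{\langle1/(c+\gamma)\rangle}=\langle(c+\gamma)^{-1}\rangle^{-1}-\gamma.$$

For finite $c$, this is a weighted average of the entries of $c$.

**Lemma 1.** Each step of Algorithm 1, with estimate $\hat x$ of $z_\ell$, satisfies

$$e_\ell^++e_\ell^-=(\gamma_\ell^++\gamma_\ell^-)(\hat x-z_\ell^*).\tag{6}$$

For a linear layer, write $a=\gamma_{\ell-1}^+$ and $h=\gamma_\ell^-$. Then

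$$L_\ell-z_{\ell-1}^*=(aI+hA_\ell^{\sf T}A_\ell)^{-1}(e_{\ell-1}^++A_\ell^{\sf T}e_\ell^-).\tag{7}$$

Its backward precision is $M_{h\sigma^2}(a)$, where $\sigma^2$ lists the eigenvalues of $A_\ell^{\sf T}A_\ell$. Its forward precision is $M_{a/\sigma^2}(h)$, where $\sigma^2$ lists those of $A_\ell A_\ell^{\sf T}$.

For the input proximal step, and for the output proximal step if the reference is optimal,

$$\hat x-z_\ell^*=(S+\gamma^{\rm in})^{-1}e^{\rm in},\qquad e^{\rm out}=(\gamma^{\rm out}-S)(S+\gamma^{\rm in})^{-1}e^{\rm in},\tag{8}$$

where $S$ is diagonal with entries in $[\mu,\kappa\mu]$. In either proximal step, $\gamma^{\rm out}=M_{f''(\hat x)}(\gamma^{\rm in})\in[\mu,\kappa\mu]$.

*Proof.* Equation (3) gives $\gamma^+r^++\gamma^-r^-=(\gamma^++\gamma^-)\hat x$, which is (6). In (7), the terms $g_{\ell-1}$ and $A_\ell^{\sf T}g_\ell$ cancel. For (8), write $f'(\hat x)-f'(z_\ell^*)=S(\hat x-z_\ell^*)$ in the proximal equation and then use (6). Finally, each step has $\alpha=\langle\gamma/(c+\gamma)\rangle$ for the stated vector $c$. ∎

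By Lemma 1, the precisions $\gamma_0^+,\gamma_1^+,\gamma_2^-$ stay in a compact subinterval of $(0,\infty)$, and hence so do the others. By (R1), this is uniform in $N$ in Theorems 1 and 2. In those theorems $\|w^*\|$ is also bounded uniformly in $N$, by strong convexity, and so are the initial errors.

The next lemma uses monotonicity and homogeneity in the manner of Yates (1995).

**Lemma 2.** If all errors $e_{k\ell}^\pm$ are $O(q^k)$ for some $q<1$, then the algorithm converges.

*Proof.* The estimates converge geometrically by (6). Since $r_\ell^\pm=z_\ell^*+(e_\ell^\pm\pm g_\ell)/\gamma_\ell^\pm$, it remains to treat the precisions.

Let $\theta=\partial\log M_c/\partial\log\gamma$. By Cauchy–Schwarz, $\theta\ge0$. Also, $\theta$ is a difference of two weighted averages of the numbers $\gamma/(c_i+\gamma)$, so $\theta\le1-\min c/\max c$. The function $M$ is homogeneous of degree one in $(c,\gamma)$. Hence, in a linear layer, a change in the outgoing log-precision is a convex combination of the changes in the two incoming log-precisions.

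Write $\Delta\gamma$ for the absolute change in $\log\gamma$ between consecutive iterations. In a proximal step, $0\le\partial M_c/\partial c_i\le\kappa^2/n$, where $n$ is the length of $c$. Since $f''$ is Lipschitz,

$$\Delta\gamma^{\rm out}\le(1-1/\kappa)\Delta\gamma^{\rm in}+O(q^k).$$

Let $\kappa$ be the larger curvature ratio and $K_1$ the condition number of $A_1^{\sf T}A_1$. Put $D_k=\max_\ell\Delta\gamma_{k\ell}^-$ and $\vartheta=1-1/(\kappa K_1)$. Up to $O(q^k)$, we obtain in turn

$$\Delta\gamma_{k0}^+\le(1-1/\kappa)D_k,\quad \Delta\gamma_{k1}^+\le\vartheta D_k,\quad \Delta\gamma_{k2}^+\le D_k,\quad \Delta\gamma_{k+1,2}^-\le\vartheta D_k.$$

The backward linear steps use only $\gamma_{k0}^+,\gamma_{k1}^+$ and $\gamma_{k+1,2}^-$. Thus $D_{k+1}\le\vartheta D_k+O(q^k)$, and the precisions converge geometrically. ∎

## Appendix C. Weak Regularization

**Lemma 3.** Suppose that $\beta_N\in[1/K,1/2]$. Suppose that the singular values of $A_1,A_2$, the initial precisions and all $\gamma_{k2}^-$ lie in $[1/K,K]$, and that $f_{\rm in}''\le\lambda\le1$. Fix any reference, and put $b_N=(1-\beta_N)/\beta_N$ and $m_k=\max_\ell\|e_{k\ell}^-\|$. Then $\|e_{k\ell}^+\|=O(m_k)$, and

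$$\gamma_{k2}^+=b_N\gamma_{k2}^-+O(\lambda),\qquad e_{k2}^+=b_NTe_{k2}^-+O(\lambda m_k),\tag{9}$$

$$m_{k+1}=O(\|e_{k+1,2}^-\|+\lambda m_k),\tag{10}$$

$$\hat w_{k+1}-z_0^*=X^\dagger e_{k+1,2}^-/\gamma_{k+1,2}^-+O\big(\lambda(m_k+m_{k+1})\big).\tag{11}$$

Here $T$ is defined as in (R3), $X^\dagger$ is the pseudoinverse, and the constants depend only on $K$.

*Proof.* By Lemma 1, $\gamma_0^+\le\lambda$ and $\gamma_1^+\le K^2\lambda$, while all backward precisions lie in $[K^{-5},K^5]$. Equation (8) gives

$$e_0^+=O(\lambda\|e_0^-\|),\qquad \hat w-z_0^*=e_0^-/\gamma_0^-+O(\lambda\|e_0^-\|).$$

Equation (7) gives

$$L_\ell-z_{\ell-1}^*=A_\ell^\dagger e_\ell^-/\gamma_\ell^-+O(\|e_{\ell-1}^+\|+\lambda\|e_\ell^-\|).\tag{12}$$

In the forward pass, $A_1A_1^\dagger=I$, so (6) yields $e_{k1}^+=O(\lambda m_k)$. In layer 2, $A_2A_2^\dagger=\Pi$ and $\alpha=\beta_N+O(\lambda)$. Since $\Pi/\beta_N-I=b_NT$, equation (6) yields (9).

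In the backward pass, (6) shows that $e_{\ell-1}^-/\gamma_{\ell-1}^-$ also equals the right side of (12). Apply this for $\ell=2,1$ and use $X^\dagger=A_1^{-1}A_2^\dagger$ to obtain (10) and (11). ∎

**Lemma 4.** In the setting of Lemma 3, let the loss belong to $\mathcal L_\kappa$. Suppose that a continuous $\omega>0$ and a constant $\rho_0<1$ satisfy

$$\frac{\omega(h')}{\omega(h)}\cdot\frac{b_N|h'-s|}{s+b_Nh}\le\rho_0\qquad\text{for all }h,h',s\in[1,\kappa].\tag{13}$$

Then the algorithm converges for $\lambda\le\lambda_0(K,\kappa,\omega,\rho_0)$.

*Proof.* For $k\ge1$, let $v_k=\omega(\gamma_{k2}^-)\|e_{k2}^-\|$. By (8), (9), (10) and $\|T\|\le1$,

$$v_{k+1}\le(\rho_0+C\lambda)v_k+C\lambda m_k,\qquad m_{k+1}\le C(v_{k+1}+\lambda m_k).$$

Fix $q\in(\rho_0,1)$. For small $\lambda$, the bounds $v_k\le R$ and $m_k\le2CR$ imply $v_{k+1}\le qR$ and $m_{k+1}\le2CqR$. Now apply Lemma 2. ∎

## Appendix D. Proof of Theorem 1(a)

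Let $b=(1-\beta)/\beta\ge2$. Then $\rho=b(\kappa-1)/(\kappa+b)<1$, and $\kappa<2b/(b-1)\le4\le b^2$. Take $\omega(h)=1/(\kappa+bh)$, and consider the left side of (13) with $b$ in place of $b_N$.

If $s\ge h'$, it is increasing in $s$. It is therefore at most

$$\frac{b(\kappa-h')}{\kappa+bh'}\le\rho.$$

If $s<h'$, it is at most

$$b\,\frac{h'-1}{\kappa+bh'}\cdot\frac{\kappa+bh}{1+bh}\le b\,\frac{\kappa-1}{\kappa(1+b)}\cdot\frac{\kappa+b}{1+b}=\rho\,\frac{(\kappa+b)^2}{\kappa(1+b)^2}.$$

This is at most $\rho$, because $\kappa(1+b)^2-(\kappa+b)^2=(\kappa-1)(b^2-\kappa)\ge0$.

Since $b_N\to b$, condition (13) holds for large $N$ with $\rho_0=(1+\rho)/2$. Fact (R1) supplies the bounds on singular values, and Lemma 4 completes the proof. ∎

## Appendix E. Proof of Theorem 1(b)

All our counterexamples change the second derivative of a quadratic at finitely many points, while keeping its first derivative there.

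**Lemma 5.** Let $I$ be an open interval containing $s,h_1,\dots,h_n$, and let $x_1,\dots,x_n$ be distinct and nonzero. There is a smooth, compactly supported $\Gamma$, vanishing near $0$, such that $s+\Gamma''\in I$ everywhere and $\Gamma(x)=\frac12(h_j-s)(x-x_j)^2$ near each $x_j$.

*Proof.* Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Set

$$\Gamma(x)=\tfrac12\sum_j(h_j-s)(x-x_j)^2\,\zeta(u\log|x-x_j|).$$

For small $u>0$, the summands have disjoint supports that avoid $0$. On the $j$th support, $\Gamma''=(h_j-s)(\zeta+\frac32u\zeta'+\frac12u^2\zeta'')$. Thus $s+\Gamma''$ is within $O(u)$ of the segment joining $s$ and $h_j$. ∎

**Step 1: the scalar orbit.** Let $b=(1-\beta)/\beta$ and $\psi(t)=(t-1)/(1+t/b)$. The function $\psi$ is increasing, with $\psi(\kappa)=\rho>1$. Put $q_k=\sqrt{E_{k+1}/E_k}$. Choose $1<\bar t<s<\kappa$ so that $\bar\rho:=\psi(\bar t)$ exceeds $1$ and every $q_k$.

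Suppose that $G'(x_k)=sx_k$, and write $t_k=s/h_k$. The first and third equations in (5) become

$$n_k=(1+t_k/b)x_k,\qquad n_{k+1}=-(t_{k+1}-1)x_k.\tag{14}$$

In particular, $x_{k+1}=-\psi(t_{k+1})x_k$.

We first find a periodic solution. Each map $t\mapsto1+q_k(1+t/b)$ sends $[1,\bar t\,]$ into $(1,\bar t\,)$, so their composition over a period has a fixed point. This gives a periodic sequence with $t_{k+1}=1+q_k(1+t_k/b)$. Together with $n_k=(-1)^{k+1}\sqrt{E_k/\tau}$, it solves (14). The resulting $(x_k)$ has an even period $k_1$, and its successive ratios lie in $(-\bar\rho,0)$.

The actual initialization is $n_0=-1$ and $h_0=\gamma_{02}^-$, which fixes a value $x_0<0$. Since $\bar\rho>1$, for large even $k_0$ we can join this value to the periodic value $x_{k_0}<0$ by a geometric sequence with ratio in $(-\bar\rho,0)$. Perturb the terms after $x_0$ slightly, keeping periodicity from $k_0$ on, so that $x_0,\dots,x_{k_0+k_1-1}$ are distinct.

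Now redefine $t_{k+1}=\psi^{-1}(-x_{k+1}/x_k)$, $h_{k+1}=s/t_{k+1}\in(1,\kappa)$ and $n_k=(1+t_k/b)x_k$. Then (14) holds for all $k\ge0$, the signs of $n_k$ alternate, and

$$|\tau n_k^2-E_k|\le\varepsilon/2\qquad\text{for }k>k_0.\tag{15}$$

Since $h_{k+1}$ is determined by $x_k$, Lemma 5 gives $G(x)=sx^2/2+\Gamma(x)$ with $1<G''<\kappa$, and $\Delta>0$, such that

$$G'(x)=sx_k+h_{k+1}(x-x_k)=h_{k+1}(x-n_{k+1})\qquad\text{if }|x-x_k|\le2\Delta.\tag{16}$$

**Step 2: the loss.** Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Define

$$f_{\rm out}(y,z)=\tfrac s2(z-y)^2+\chi(y/\eta)\,y^2\,\Gamma(z/y-1).$$

This function is smooth, $f_{\rm out}''=s+\chi\Gamma''\in[1,\kappa]$, and $f_{\rm out}'(y,y)=0$. Both $f_{\rm out}'''$ and $\partial_yf_{\rm out}'$ are bounded, since $\Gamma$ has compact support and $\chi$ vanishes near $0$. Thus the loss lies in $\mathcal L_\kappa$.

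By implicit differentiation, its proximal map is Lipschitz in $(r,y)$, with $\gamma$-derivative $O(|r|+|y|)$. This verifies the continuity conditions of Emami et al. We also have

$$|f_{\rm out}'(y,(1+x)y)-yG'(x)|\le\eta\sup|\Gamma'|,\tag{17}$$

and the left side vanishes when $|y|\ge\eta$.

**Step 3: the induction hypothesis.** Use the reference $z_\ell^*=g_\ell=0$, which is valid for a ridge penalty. Then $e=\gamma r$. We drop the layer index $2$ from messages. Equation (9) becomes

$$\gamma_k^+=b_N\gamma_k^-+O(\lambda),\qquad r_k^+=Tr_k^-+O(\lambda m_k).\tag{18}$$

Let $\|v\|_{(\varphi)}$ be the largest norm of a restriction of $v$ to at most $\varphi N$ coordinates. We will choose small constants $\epsilon_1,c_1,\varphi,\varsigma,\delta,\eta$, in that order. The constants $C$ and $M$, and those in $O(\cdot)$, do not depend on these choices or on $k,N$.

We claim that, for all $k$, we have $m_k\le M$ and $r_k^+=(1+\tilde n_k)y+\xi_k$, where

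$$|\gamma_k^+-bh_k|\le\epsilon_1,\quad |\tilde n_k-n_k|\le\epsilon_1,\quad \|\xi_k\|\le\delta,\quad \|\xi_k\|_{(\varphi)}\le c_1\delta.\tag{19}$$

For $k=0$ this follows from (18), with $m_0=0$, $\tilde n_0=-1$ and $\xi_0=0$. Assume it holds for $k$.

**Step 4: the proximal step.** Let $\tilde x$ solve $G'(\tilde x)+\gamma_k^+(\tilde x-\tilde n_k)=0$. The orbit takes finitely many values, so we can fix $\epsilon_1$ such that (19) forces $|\tilde x-x_k|\le\Delta$.

Call $i$ *bad* if $|y_i|\le\varsigma$ or $|\xi_{ki}|>\Delta\varsigma$, and *good* otherwise. We require

$$K\varsigma+\delta^2/(\Delta\varsigma)^2\le\varphi,\qquad \eta\le\varsigma.\tag{20}$$

By (R2) and Markov's inequality, at most $\varphi N$ indices are bad.

Write $\hat p_k=(1+\tilde x)y+\zeta$. The proximal equation and (17) give $|\zeta_i|\le|\xi_{ki}|+C\eta$ for all $i$. For good $i$ they give $|\zeta_i|\le|\xi_{ki}|\le\Delta|y_i|$. So (16) applies at every good index, and there

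$$f_{\rm out}''(y_i,\hat p_{ki})=h_{k+1},\qquad f_{\rm out}'(y_i,\hat p_{ki})=y_iG'(\tilde x)+h_{k+1}\zeta_i.$$

The weights defining $M_c$ differ by a factor of at most $\kappa$. Hence $\gamma_{k+1}^-=h_{k+1}+O(\varphi)$. By (16),

$$\tilde n_{k+1}:=\tilde x-G'(\tilde x)/\gamma_{k+1}^-=n_{k+1}+O(\varphi).$$

Equation (3) gives $r_{k+1}^-=\hat p_k-f_{\rm out}'(y,\hat p_k)/\gamma_{k+1}^-$. At a good index, $r_{k+1}^--(1+\tilde n_{k+1})y$ therefore equals $(1-h_{k+1}/\gamma_{k+1}^-)\zeta_i$. At a bad index it is $O(|\xi_{ki}|+\eta)$. Thus

$$r_{k+1}^-=(1+\tilde n_{k+1})y+\xi^{\rm bad}+O(\varphi\delta),\qquad \|\xi^{\rm bad}\|\le C(c_1\delta+\eta),\tag{21}$$

where $\xi^{\rm bad}$ is supported on the bad indices.

**Step 5: the linear steps.** By (10) and (21), $m_{k+1}\le C+C\lambda m_k$. This is at most $M:=2C$ once $\eta$ is small. By (18),

$$\gamma_{k+1}^+=bh_{k+1}+O(\varphi+\eta+|b_N-b|).$$

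Since $TX=X$ and $\|d\|\le2\eta$ for large $N$, we have $Ty=y+O(\eta)$. Hence (18) and (21) give

$$\xi_{k+1}:=r_{k+1}^+-(1+\tilde n_{k+1})y=T\xi^{\rm bad}+O(\varphi\delta+\eta).$$

Apply (R3) to the union of the bad set with any other set of at most $\varphi N$ indices. This yields

$$\|\xi_{k+1}\|\le C(c_1\delta+\varphi\delta+\eta),\qquad \|\xi_{k+1}\|_{(\varphi)}\le C(\nu(\varphi)c_1\delta+\varphi\delta+\eta).$$

Take $C\ge1$ and $c_1=1/(3C)$. Next take $\varphi$ with $C\nu(\varphi)\le1/3$ and $C\varphi\le\min(c_1,\epsilon_1)/3$. Then choose $\varsigma,\delta,\eta$ in turn to satisfy (20) and $C\eta\le\min(c_1\delta,\epsilon_1)/3$. For large $N$, this proves (19) at $k+1$. Only (R1)–(R3) and bounds on $\|y\|,\|d\|$ were used, so the claim holds for all $k$ simultaneously.

**Step 6: the test error.** By (11) and (21), uniformly in $k\ge1$,

$$\hat w_k=(1+n_k)w^0+O(\varphi+\delta+\eta).$$

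The remainder can be made as small as we wish. Since $V_0$ is Haar, $(w^0)^{\sf T}\Sigma_{\rm ts}w^0\to\tau$ almost surely. Equations (2) and (15) now give $|\mathcal E(\hat w_k)-E_k|\le\varepsilon$ for $k>k_0$. The $n_k$ alternate in sign and are bounded away from zero, so $\|\hat w_{k+1}-\hat w_k\|\ge c$.

Finally, by (R1), the objective (1) is strongly convex with a constant independent of $N$ and $\eta$. Its gradient at $w^0$ has norm at most $\kappa\|X\|\|d\|+\lambda\|w^0\|=O(\eta)$. Hence $\|w^*-w^0\|=O(\eta)$, and $\mathcal E(w^*)\le\varepsilon$ for small $\eta$. ∎

## Appendix F. Proof of Theorem 2

Use the single-matrix form. For a ridge penalty, $\gamma_0^+=\lambda$ and, by (8), $e_0^+=0$. Put $h=\gamma_2^-$, $H=hX(\lambda I+hX^{\sf T}X)^{-1}X^{\sf T}$ and $\alpha={\rm tr}(H)/N$. Lemma 1 gives

$$e_2^+=(H/\alpha-I)e_2^-,\qquad \gamma_2^+=h(1-\alpha)/\alpha.\tag{22}$$

By Lemmas 1 and 2, it suffices to prove geometric decay of either $e_2^-$ or $e_2^+$. Let $\sigma$ list the nonzero singular values of $X$.

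**Part (a).** Rescale the objective and the precisions so that the loss lies in $\mathcal L_\kappa$. By (8) and (22), the next backward error is

$$(h'-S)\big(\alpha S+(1-\alpha)h\big)^{-1}(H-\alpha I)e_2^-,$$

where $h'$ is the next backward precision. We claim that, for large $N$,

$$\frac{\|H-\alpha I\|}{\alpha x+1-\alpha}\le\frac{1-\beta_N}{\beta_Nx+1-\beta_N}\qquad\text{for }0<x\le\kappa.\tag{23}$$

Given (23), take $x=s/h$. The error grows by a factor of at most $\max_sb_N|h'-s|/(s+b_Nh)$. By the inequality proved in Appendix D, $\omega(h)\|e_2^-\|$ then contracts.

To prove (23), let $1-u$ be the largest eigenvalue of $H$, and let $v=\beta_N-\alpha$. Since $1-u\ge\alpha/\beta_N\ge2\alpha$, we have $\|H-\alpha I\|=1-u-\alpha$. After clearing denominators, (23) becomes

$$vx\le u(\beta_Nx+1-\beta_N).$$

Now $u=\lambda/(\lambda+h\sigma_{\max}^2)$ and $v=\beta_N\langle\lambda/(\lambda+h\sigma^2)\rangle\le\beta_NQ_Nu$, where $Q_N=\sigma_{\max}^2\langle\sigma^{-2}\rangle$. So it suffices that $\beta_N(Q_N-1)\kappa\le1-\beta_N$.

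By (R1), $Q_N\to Q=(1+\sqrt\beta)/(1-\sqrt\beta)$. Since $\kappa<\kappa^*(\beta)$, the last condition holds for large $N$ if $2\beta Q\le1$. For $\beta\le1/6$, we have $2\beta Q<0.8$.

**Part (b).** Let $\gamma$ and $\gamma'$ be consecutive values of $\gamma_2^+$, and let $h$ be the backward precision computed between them. By (8), the proximal step multiplies the norm of the error by at most $\max(1,h/\gamma)$. By (22), one iteration multiplies $\|e_2^+\|/\gamma_2^+$ by at most

$$\max\Big\{\frac\gamma{\gamma'}\Big\|\frac H\alpha-I\Big\|,\ \Big\|\frac{I-H}{1-\alpha}-I\Big\|\Big\}.\tag{24}$$

Let $t=\beta^{-1/2}$. The precision $M_{\lambda/\sigma^2}(h)$ is nondecreasing in $h$, from $\lambda/\langle\sigma^2\rangle$ to $\lambda\langle\sigma^{-2}\rangle$. Hence $\gamma/\gamma'\le(1-t^2)^{-1}+o(1)$.

If $F$ is increasing and concave with $F(0)=0$, then $F(x)/x$ is nonincreasing. For any positive vector $x$, this gives

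$$\frac{\min x}{\langle x\rangle}\le\frac{F(x_i)}{\langle F(x)\rangle}\le\frac{\max x}{\langle x\rangle}.$$

The eigenvalues of $H$ are such a function of $\sigma^2$, and those of $I-H$ are such a function of $\sigma^{-2}$. By (R1), uniformly in $h$, the factor (24) is at most

$$\max\Big\{\frac{2t+t^2}{1-t^2},\frac{2t}{1-t}\Big\}+o(1)=\frac2{\sqrt\beta-1}+o(1).$$

The limit is below one when $\beta>9$. ∎

## Appendix G. Proof of Theorem 3

**Part (a).** Consider any time after the first iteration. Let $a=\gamma_0^+$ and $h=\gamma_2^-$ be the latest values, and put $u=e_0^+/\sqrt a$ and $v=e_2^-/\sqrt h$. Let $R^2=\|u\|^2+\|v\|^2$ and $x=L_2-w^*$.

By (7), $(\sqrt a\,x,\sqrt h\,Xx)=P(u,v)$, where $P$ is the orthogonal projection onto the graph of $\sqrt{h/a}\,X$. Since $2P-I$ is an isometry, every $\alpha\in[0,1]$ satisfies

$$\|\sqrt a\,x-\alpha u\|\le\tfrac12(\|u\|+R),\qquad \|\sqrt h\,Xx-\alpha v\|\le\tfrac12(\|v\|+R).$$

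By (6) and (8), a backward linear step followed by the input proximal step replaces $(u,a)$ by $(u',a')$, where

$$u'=\sqrt{a/a'}\,(a'-S)\big(\alpha S+(1-\alpha)a\big)^{-1}(\sqrt a\,x-\alpha u).\tag{25}$$

For a diagonal entry $s$ of $S$, the denominator is at least $\min(a,s)$. Since $a,a',s\in[\mu,\kappa_{\rm in}\mu]$, the scalar multiplier has absolute value at most

$$\max\Big\{\frac{|a'-s|}{\sqrt{aa'}},\ \sqrt{aa'}\,\Big|\frac1s-\frac1{a'}\Big|\Big\}\le\kappa_{\rm in}-1.$$

The update of $v$ has the same form. With $c_1=\kappa_{\rm in}-1$ and $c_2=\kappa_{\rm out}-1$, the two alternating updates therefore obey

$$\|u'\|\le\tfrac{c_1}2(\|u\|+R),\qquad \|v'\|\le\tfrac{c_2}2(\|v\|+R).$$

By (4), we can choose $\tau_i>c_i/(2-c_i)$ with $\tau_1^2+\tau_2^2=1$. Then $q=\max_i\frac{c_i}2(1+1/\tau_i)<1$. Suppose $\|u\|\le\tau_1B$ and $\|v\|\le\tau_2B$. Then $R\le B$, and an update improves the corresponding bound by the factor $q$. After both updates, $B$ is replaced by $qB$. Lemmas 1 and 2 complete the proof.

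**Part (b).** Let $N=p$ be large. Let $X$ be symmetric, with eigenvalue $1$ on the all-ones vector $\mathbf 1$ and eigenvalue $N$ on its orthogonal complement. Set $a=(2+\sqrt2)/4$ and $h=1-a$, so that $a+\sqrt{ah}=(1+\sqrt2)/2$.

At these precisions, the backward linear step has $\alpha=\langle a/(a+h\sigma^2)\rangle$, which tends to zero as $N\to\infty$. The forward step has $1-\alpha$ in its place. Define $s$ by

$$(s-1)(a+\sqrt{ah}-2\alpha)=1.$$

Then $s\to2\sqrt2-1$, so $s<\kappa$ for large $N$.

Lemma 5 gives two functions with curvature ratio at most $\kappa$:

- $G_{\rm in}(x)=sax^2/2+\Gamma_1(x)$, with second derivative $a$ at $\pm1/((s-1)\sqrt a)$;
- $G_{\rm out}(x)=hx^2/(2s)+\Gamma_2(x)$, with second derivative $h$ at $\pm s/((s-1)\sqrt h)$.

Take $y=m\mathbf 1$, $f_{\rm in}(w)=G_{\rm in}(w-m)-gw$ and $f_{\rm out}(y,z)=G_{\rm out}(z-y)+gz$. Then $w^*=m\mathbf 1$. All iterates are multiples of $\mathbf 1$, and we identify them with scalars.

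The marked points correspond to $u=\pm1$ and $v=\pm1$. At these points the secant slopes are $sa$ and $h/s$, and the outgoing precisions are $a$ and $h$. Put $c=(s-1)/(1+\alpha(s-1))$. Equation (25) and its counterpart for $v$ become

$$u'=-c\big[(a-\alpha)u+\sqrt{ah}\,v\big],\qquad v'=c\big[\sqrt{ah}\,u-(a-\alpha)v\big].$$

These formulas are valid whenever they return $\pm1$, because the marked point then solves the proximal equation, whose solution is unique. Since $c(a-\alpha+\sqrt{ah})=1$, the alternating updates give

$$(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1).$$

This is a cycle of two full iterations.

To start on it, take $\gamma_{02}^-=h$ and $\gamma_{00}^-=a(1-\alpha)/\alpha$, which differs from $h$ for large $N$. Zero initial messages give $e_0^-=g-\gamma_{00}^-m$ and $e_2^-=g-hm$. A suitable choice of $(m,g)$ makes these equal to their values on the cycle. ∎

## Appendix H. Proof of Theorem 4

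**Part (a).** Here $b_N=1$. With $\omega(h)=h^{-1/2}$, the left side of (13) is

$$\frac{|h'-s|}{\sqrt{h'}}\cdot\frac{\sqrt h}{s+h}\le\frac{|h'-s|}{2\sqrt{h's}}\le\frac{\kappa-1}{2\sqrt\kappa}.$$

This is below one when $\kappa<3+2\sqrt2$. Apply Lemma 4.

**Part (b).** For $X=(1,1)^{\sf T}$, equation (22) says that $\gamma_2^+=h+\lambda$ and that $e_2^+$ is $e_2^-$ with its entries exchanged. Since $\kappa>3+2\sqrt2$, for small $\lambda$ there are $1<s_2<s_1<\kappa$ with

$$(s_1-s_2)^2=(2s_1+\lambda)(2s_2+\lambda).$$

Put $x_1=1/(2s_1+\lambda)$ and $x_2=1/(s_1-s_2)$. Lemma 5 gives $G_i(x)=s_ix^2/2+\Gamma_i(x)$ with $G_i''\in(1,\kappa)$, $G_1''(\pm x_1)=s_2$ and $G_2''(\pm x_2)=s_1$.

Give the two samples different labels, and let sample $i$ have loss $G_i(z-m)+g^{(i)}z$. With $m=-(g^{(1)}+g^{(2)})/\lambda$, the minimizer is $w^*=m$. Start with $h=s_1$. Zero initial messages give $e_2^-=(I+hXX^{\sf T}/\lambda)g$, so we can choose $g=(g^{(1)},g^{(2)})$ to make $e_2^-=(0,1)$.

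The first proximal step gives $\hat p-Xw^*=(x_1,0)$. Both second derivatives there equal $s_2$. Hence $h=s_2$ and $e_2^-=(-(s_1-s_2)x_1,0)$.

The second gives $\hat p-Xw^*=(0,-x_2)$. Both second derivatives there equal $s_1$. Hence $h=s_1$ and $e_2^-=(0,-1)$.

Two more iterations repeat these steps with opposite signs and close the cycle.

If instead the precisions are frozen at $\gamma_2^-=h$ and $\gamma_2^+=h+\lambda$, with the matching values of $\alpha$, then (6)–(8) still hold. Each iteration exchanges the two error entries and multiplies them by $(h-S)(S+h+\lambda)^{-1}$. This is a strict contraction, so the frozen iteration converges. ∎
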